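# Effects of $\ell_2$-regularization on the global minima of two-layer ReLU networks in high dimension: a threshold at $d\asymp n^3$

Claude

*Autonomous unpublished manuscript*

## Abstract

Eshima and Yamada showed that, for one-dimensional inputs, the global minima of a two-layer ReLU network are connected from width three, with or without $\ell_2$-regularization. The reason is that two neurons are already optimal, as they also are for orthonormal inputs. We determine how far this picture extends to nearly orthogonal inputs. For $n$ random inputs in dimension $d\gg n$ with Gaussian labels, the unregularized minima are still connected from width three. With arbitrarily weak regularization, the same is true with high probability if and only if $d\gg n^3$. At $d\asymp n^3$, the number of additional neurons needed has a Poisson limit. For $n\ll d\ll n^3$, the regularized minima form a finite set up to width $(1+o(1))\sqrt{n^3/d}/(\pi\sqrt2)$ and are connected above it. We find the corresponding constant at every fixed fraction of the regularization strength at which the minima collapse to zero, and we identify the samples responsible for the additional neurons.

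## 1 Introduction

The global minima of an $\ell_2$-regularized two-layer ReLU network are described by a convex problem [13, 11]. Kim, Mishkin and Pilanci [9] showed that their connectivity is governed by the number of neurons in the convex solutions, and that width $n+1$ always suffices. Eshima and Yamada [7] solved the case $d=1$ under width-dependent hyperparameters. There, at most two neurons are needed, the minima are connected from width three whether or not the loss is regularized, and the regularized minima have dimension $m-2$ at large width $m$, unless they collapse to zero. They conclude that regularization has a negligible effect on connectivity.

Two neurons are also optimal for orthonormal inputs [2, 3]. Since random inputs are nearly orthonormal when $d\gg n$, one might expect the conclusions of [7] to extend to that regime. We show that the correct condition is $d\gg n^3$. For $n\ll d\ll n^3$ we prove a lower bound on the connectivity width and a matching upper bound, including the constant. At $d=n^2$, for example, regularization raises this width from $3$ to about $0.225\sqrt n$. To our knowledge, no lower bound growing with $n$ and no upper bound better than $n+1$ were known in this regime.

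**Problem Setting.** As in [7], the model and the loss are
$$
f_\theta(X)=\frac1\alpha\sum_{j=1}^m(Xu_j)_+\omega_j,\qquad
L(\theta)=\frac12\|f_\theta(X)-Y\|^2+\frac\beta2\sum_{j=1}^m(\|u_j\|^2+\omega_j^2),
$$
where $X\in\mathbb R^{n\times d}$ has rows $x_i$. Norms are Euclidean or spectral, and $z_\sigma=\max\{\sigma z,0\}$ coordinatewise for a sign $\sigma$. The set of minimizers at width $m$ is $\Theta^*(m)$ for $\beta>0$ and $\varphi^*(m)$ for $\beta=0$. Connected means path-connected. We put
$$
\lambda=\alpha\beta,\qquad R=\sqrt{n/2},\qquad \rho=\lambda/R .
$$
The scaling $\alpha=m^a$, $\beta=m^{-\delta}$ of [7] gives $\lambda=m^{a-\delta}$.

The **critical width** $M^*$ is the least number of nonzero neurons in a network that minimizes $L$ over all widths, with $\alpha$ and $\beta$ held fixed. It depends only on $X$, $Y$ and $\lambda$. For $m<M^*$, [7] declares $\Theta^*(m)$ empty, whereas we keep the actual minimizers at width $m$.

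**Assumption A.** The $x_i$ are independent and uniform on the unit sphere, and $Y\sim N(0,I_n)$ is independent of $X$. The numbers $d,m,\alpha,\beta$ are deterministic and may depend on $n$. We let $n\to\infty$ with $d/n\to\infty$ and $0<\rho\le\rho_0$, for a constant $\rho_0<1$.

No lower bound on $\beta$ is imposed. The regime $\delta>a$ of [7] is included at every width, and has $\rho\to0$. The upper bound on $\rho$ is needed to avoid collapse. Indeed, $\sigma Y^\top(Xu)_+\le\|Y_\sigma\|\|X\|=(1+o(1))R$ for all unit $u$ with high probability, so $\Theta^*(m)=\{0\}$ when $\rho$ exceeds a constant larger than $1$.

## 2 Effects of $\ell_2$-regularization for high-dimensional inputs

### 2.1 Growth of the critical width due to $\ell_2$-regularization

The critical width is governed by
$$
\mu=\frac{1-\rho}{\pi\sqrt2}\sqrt{\frac{n^3}{d}} .
$$

**Theorem 1.** *Under Assumption A, the following hold.*

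1. *If $d/n^3\to\infty$, then $\mathbb P(M^*=2)\to1$.*
2. *If $\mu\to\mu_0\in(0,\infty)$, then $M^*-2$ converges in distribution to $\mathrm{Poisson}(\mu_0)$.*
3. *If $d/n^3\to0$, then $\mathbb E|M^*/\mu-1|\to0$.*

Theorem 1 follows from a description of the samples that cause the additional neurons. For each sample $i$ and sign $\sigma$, define
$$
g_i^\sigma=\sum_{j\ne i}(x_i^\top x_j)(Y_j)_\sigma,\qquad
k_i^\sigma=\max\{-g_i^\sigma,0\},\qquad
l_i^\sigma=2\rho k_i^\sigma-(1-\rho)(g_i^{-\sigma}-2k_i^\sigma)_+ ,
$$
$$
I_i=\{t\in\mathbb R:\ l_i^\sigma<\sigma t<l_i^\sigma+(1-\rho)k_i^\sigma\ \text{ for some sign }\sigma\}.\tag{1}
$$
The set $I_i$ is a union of at most two disjoint intervals near zero, and it does not depend on $Y_i$. We call sample $i$ **frustrated** if $Y_i\in I_i$. Let $F$ be the set of frustrated samples and $N=|F|$.

**Theorem 2.** *Under Assumption A, $\mathbb E|M^*-2-N|=o(1+\mu)$.*

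No rate is required in $d/n\to\infty$. The lower bound therefore becomes linear in $n$ when $d$ is a large constant multiple of $n$, which matches the order of the general bound $M^*\le n$.

**Corollary 3.** *For every $\eta>0$ and $\rho_0<1$ there is $C_0$ such that $\mathbb P(|M^*/\mu-1|>\eta)<\eta$ whenever $C_0n\le d\le n^3/C_0$ and $0<\rho\le\rho_0$.*

### 2.2 Consequences for the connectivity and dimension of global optima

#### 2.2.1 Connectivity

Without regularization, linearly independent inputs behave like one-dimensional ones.

**Proposition 4.** *Suppose that $X$ has rank $n$ and $Y$ has entries of both signs. Then $\varphi^*(2)$ has exactly two connected components, and $\varphi^*(m)$ is connected for $m\ge3$.*

With regularization, the transition occurs at $M^*$. The following is a version of the staircase theorem of [9] for typical labels.

**Proposition 5.** *Suppose that $X$ has rank $n$ and $\lambda>0$. For almost every $Y$:*

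1. *if $1\le m\le M^*$, then $\Theta^*(m)$ is a finite set with at least $m!$ points;*
2. *if $m>M^*$, then $\Theta^*(m)$ is connected.*

Combined with Theorem 1, these show when the connectivity results of [7] survive.

**Theorem 6.** *Under Assumption A with $m\ge3$, the set $\varphi^*(m)$ is connected with probability tending to $1$. For the regularized loss, the following hold.*

1. *If $d/n^3\to\infty$, then $\Theta^*(m)$ is connected with probability tending to $1$.*
2. *If $\mu\to\mu_0\in(0,\infty)$ and $m$ is fixed, then*
$$\mathbb P(\Theta^*(m)\text{ is connected})\to e^{-\mu_0}\sum_{k=0}^{m-3}\frac{\mu_0^k}{k!}.$$
3. *Let $d/n^3\to0$ and fix $\eta>0$. With probability tending to $1$, $\Theta^*(m)$ consists of at least $m!$ isolated points if $m\le(1-\eta)\mu$, and is connected if $m\ge(1+\eta)\mu$.*

For $\delta>a$, the threshold in (3) is asymptotically $\sqrt{n^3/d}/(\pi\sqrt2)$, whatever the exponents are. Making $\beta$ decay faster with the width does not lower it.

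#### 2.2.2 Dimension

The dimension of a set is the largest dimension of a $C^1$ submanifold that it contains.

**Proposition 7.** *Suppose that $X$ has rank $n$ and $\lambda>0$. For almost every $Y$ with entries of both signs,*
$$
\dim\varphi^*(m)=m(d+1)-n\quad(m\ge2),\qquad \dim\Theta^*(m)=m-M^*\quad(m\ge M^*\ge1).
$$

Thus the formula $\dim\Theta^*(m)=m-2$ of [7] also holds with high probability when $d\gg n^3$. For $m\ge3$, its probability tends to $e^{-\mu_0}$ when $\mu\to\mu_0$, and to zero when $d\ll n^3$.

## 3 An example with two samples

Let $x_1,x_2$ be unit vectors with $x_1^\top x_2=-k$, where $0<k<1/2$. Let $Y=(1,t)$, $0<\lambda<1$ and $\nu=(1,2k)$. For a unit vector $u$,
$$
\nu^\top(Xu)_+=\max\{0,\ x_1^\top u,\ 2kx_2^\top u,\ (x_1+2kx_2)^\top u\}\le1 .
$$
Equality holds exactly at $u=x_1$ and $u=x_1+2kx_2$, where $(Xu)_+$ equals $(1,0)$ and $(1-2k^2,k)$. If
$$
2\lambda k<t<2\lambda k+\frac{(1-\lambda)k}{1-2k^2},
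$$
then $Y-\lambda\nu$ is a combination of these two vectors with positive coefficients. Identity (2) below then gives $M^*=2$, although one neuron can interpolate the data.

An optimal unit direction thus has activation either $0$ or $k$ at $x_2$, and an intermediate output requires a mixture. The intervals in (1) are the analogue of this window. For random inputs they have length of order $\sqrt{n/d}$, so of the order of $n\sqrt{n/d}$ labels fall into them. The proof must show that frustrated samples cannot share neurons to any significant extent, and that their interactions do not create many more.

## 4 Conclusion

For random inputs with $d\gg n$ and Gaussian labels, the connectivity width $3$ and the dimension $m-2$ found in [7] persist exactly when $d\gg n^3$. Below this dimension, regularization costs asymptotically one neuron per frustrated sample, however small its coefficient is. These results concern exact minimizers. We do not estimate the barriers between them or study training dynamics. The limit of $M^*/n$ at a fixed ratio $d/n$ remains open.

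# Appendix

## A Related Work

**Geometry of global minima.** The convex formulation is due to [13] and the polytope of optimal solutions to [11]. Kim et al. [9] prove finiteness at the critical width and connectivity from width $n+1$. Our proof of Proposition 5 adapts their arguments, together with the spare-neuron paths of [14] and the zero-neuron optimality certificate of [8]. Nguyen [12] treats width $n+1$ without regularization, and [18] treats connectivity under norm constraints. These works do not evaluate the critical width for random data.

**Orthogonal and nearly orthogonal inputs.** The two-neuron solution for orthogonal inputs is studied in [2, 3]. An experiment in [2] with $n=75$ and $d=150$ ends near a two-neuron network, but not at one. Chistikov et al. [4] and Boursier et al. [3] construct linearly independent inputs for which a second neuron lowers the norm although one neuron interpolates. Section 3 is an instance of that phenomenon. Dana et al. [5] extend convergence guarantees from orthogonal to random inputs when $d$ is at least of order $n^2$. Lai et al. [10] compare gradient descent with minimum-norm solutions for one and two neurons in high dimension.

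**Degrees of freedom.** Counting active variables through the divergence of the fit goes back to Stein's formula [15] and its use for the lasso [19, 16]. We borrow this idea. Here the directions of the neurons also move with the labels, and their contribution dominates the divergence. We use a weighted divergence to remove it.

## B Proofs for the main text

### B.1 Proofs for Subsection 2.1

**Notation.** The matrix $X$ has rank $n$, which holds almost surely. Write $G=XX^\top=I+E$ and $Q=G^{-1}$. For unit rows, $E$ has zero diagonal and $g^\sigma=EY_\sigma$.

A *direction* is a pair $(\sigma,u)$ of a sign and a unit vector. Its *feature* is $\psi=\sigma(Xu)_+$. By rescaling, every neuron of a regularized minimizer has the form $\sqrt{\alpha c}\,(u,\sigma)$ with *mass* $c\ge0$. For such networks, the output is $f=\sum_jc_j\psi_j$ and $L=\frac12\|f-Y\|^2+\lambda\sum_jc_j$.

Let $\nu=\nu(Y)$ be the Euclidean projection of $Y/\lambda$ onto
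$$\mathcal C=\{\nu':\ \psi^\top\nu'\le1\text{ for all features }\psi\},$$
and let $f^*=Y-\lambda\nu$. Expanding the square gives
$$
L=\tfrac12\|f-f^*\|^2+\lambda\sum_jc_j(1-\nu^\top\psi_j)+\lambda\nu^\top Y-\tfrac{\lambda^2}2\|\nu\|^2.\tag{2}
$$
Call a direction *tight* if $\nu^\top\psi=1$. Since the set of features is compact, the tight features generate the normal cone of $\mathcal C$ at $\nu$. This cone contains $f^*$, so $f^*$ has a *representation* $\sum_jc_j\psi_j$ with positive masses and tight directions. By (2), the representations are exactly the minimizers over all widths, and $M^*$ is the length of a shortest one. By Carathéodory's theorem, a shortest representation has linearly independent features, so $M^*\le n$.

Being a shortest representation is a semialgebraic condition. By definable choice [6, Ch. 6], we can fix one, $(c_j,\sigma_j,u^j)_{j\le M^*}$, as a semialgebraic function of $(X,Y)$. Define
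$$
z^j=Xu^j,\qquad \xi^j=Qz^j,\qquad h^j=z^j-\xi^j=E\xi^j,\qquad D_j=\mathrm{Diag}(\mathbf 1[z^j>0]),
$$
$$
D=\lambda I+\sum_jc_jD_j,\qquad J=\partial\nu/\partial Y,\qquad q_i=D_{ii}J_{ii},
$$
$$
R_\sigma=\|Y_\sigma\|,\qquad \bar c_\sigma=\sum_{j:\sigma_j=\sigma}c_j,\qquad \Lambda_\sigma=\lambda+\bar c_\sigma .
$$
For a large absolute constant $C_1$, put
$$
\varepsilon=C_1\sqrt{n/d},\qquad \zeta=\varepsilon+n^{-1/4},\qquad \vartheta=\zeta^{1/4}.
$$
All three tend to zero, and $\mu\asymp n\varepsilon$. Let $\Omega$ be the event that, for both signs,
$$
\|E\|\le\varepsilon,\qquad |R_\sigma-R|\le\zeta R,\qquad |Y_\sigma^\top EY_\sigma|\le\zeta\varepsilon n .
$$
Let $\Omega_i$ be the same event with $Y_i$ replaced by $0$ and $\zeta$ by $\zeta/2$. Throughout, $n$ is large and constants may depend on $\rho_0$.

We first derive the results of Subsection 2.1 from the lemmas below.

**Proof of Theorem 2.** Lemma 16 gives $\mathbb EN=(1+o(1))\mu$, and Lemma 15 gives
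$$
\mathbb E\Big[\mathbf 1_\Omega\sum_{i\in F}q_i\Big]=o(1+\mu),\qquad
\mathbb E\Big[\mathbf 1_\Omega\sum_{i\notin F}(1-q_i)\Big]\le2+o(1+\mu).\tag{3}
$$
Put $\Delta=M^*-2-N$. Lemma 9 and the second estimate give $\mathbb E[\mathbf 1_\Omega\Delta]\le o(1+\mu)$. Lemma 13 and the first estimate give $\mathbb E[\mathbf 1_\Omega\Delta_-]=o(1+\mu)$. Now use $|\Delta|=\Delta+2\Delta_-$. The complement of $\Omega$ contributes $O(1/n)$ by Lemma 11, since $|\Delta|\le n+2$. ∎

**Proof of Theorem 1 and Corollary 3.** By Lemma 16, $\mathbb EN\to0$ in case (1), the factorial moments of $N$ converge to those of $\mathrm{Poisson}(\mu_0)$ in case (2), and $\mathbb E(N-\mu)^2=o(\mu^2)$ in case (3). Theorem 2 transfers each conclusion to $M^*-2$. If the corollary failed, counterexamples with $C_0\to\infty$ would form a sequence contradicting case (3). ∎

The first three lemmas are deterministic.

**Lemma 8.** *Fix $X$ of rank $n$. For almost every $Y$, the tight features span $\ker J$, and $\dim\ker J=M^*$. Moreover $JHJ=J$, where*
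$$
H=\lambda I+\sum_jc_jH_j,\qquad H_j=D_j(Q_{S_jS_j})^{-1}D_j .
$$
*Here $S_j$ is the support of $z^j$, and the inverse is padded with zeros.*

**Proof.** Let $(\sigma,u)$ be tight and $z=Xu$. The vector $u$ lies in the row space of $X$, since otherwise projecting and normalizing it would violate $\nu\in\mathcal C$. Hence $z^\top Qz=1$. Every $y\in\mathbb R^n$ satisfies $\sigma\nu^\top y_+\le(y^\top Qy)^{1/2}\le\frac12+\frac12y^\top Qy$. Therefore
$$
z\ \text{ maximizes }\ y\mapsto\sigma\nu^\top y_+-\tfrac12y^\top Qy.\tag{4}
$$
Stationarity in the nonzero coordinates gives $(Qz^j)_{S_j}=\sigma_j(D_j\nu)_{S_j}$. Thus $\psi_j=H_j\nu$ and $Y=H\nu$.

A semialgebraic map is $C^1$ outside a closed null set [6, Ch. 7]. So near almost every $Y$, the functions $\nu$ and $c_j$ are $C^1$, while $M^*$ and the matrices $H_j$ are constant. Differentiating $Y=H\nu$ gives
$$
I=HJ+\sum_j\psi_j(\nabla c_j)^\top.\tag{5}
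$$
Hence $\ker J$ lies in the span of the $M^*$ independent vectors $\psi_j$. Conversely, a tight feature $\psi$ lies in the normal cone, so $\nu(Y+t\psi)=\nu(Y)$ for $t\ge0$, and $J\psi=0$.

A projection onto a closed convex set is the gradient of a convex function, so $J$ is symmetric and positive semidefinite. Multiplying (5) on the left by $J$ gives $J=JHJ$. ∎

In the next two lemmas, the rows of $X$ are unit vectors and $\|E\|\le\varepsilon\le1/5$. For every index set $S$, the matrix
$$
(Q_{SS})^{-1}=G_{SS}-E_{SS^c}(G_{S^cS^c})^{-1}E_{S^cS}\tag{6}
$$
then has spectrum in $[1-\varepsilon,1+\varepsilon]$ and diagonal entries in $[1-2\varepsilon^2,1]$.

**Lemma 9.** *For almost every $Y$, the nonzero eigenvalues of $\tilde J=D^{1/2}JD^{1/2}$ lie in $[\frac1{1+\varepsilon},\frac1{1-\varepsilon}]$. In particular $0\le q_i\le2$. Moreover,*
$$
M^*\le(1+\varepsilon)\sum_i(1-q_i)+O(n\varepsilon^2).
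$$

**Proof.** By (6), $\tilde H=D^{-1/2}HD^{-1/2}$ satisfies $\|\tilde H-I\|\le\varepsilon$ and $|\mathrm{tr}(\tilde H-I)|\le2n\varepsilon^2$. Hence $\mathrm{tr}\,\tilde H^{-1}=n+O(n\varepsilon^2)$. By Lemma 8, $P=\tilde H^{1/2}\tilde J\tilde H^{1/2}$ is an orthogonal projection of rank $n-M^*$. The nonzero eigenvalues of $\tilde J$ are those of $P\tilde H^{-1}P$, which proves the first claim. Finally,
$$
\sum_iq_i=\mathrm{tr}\,\tilde H^{-1}-\mathrm{tr}\big(\tilde H^{-1}(I-P)\big)\le n+O(n\varepsilon^2)-\frac{M^*}{1+\varepsilon}.\qquad∎
$$

The next lemma locates the point at which a tight direction switches on at a sample. Let
$$\tau(h)=\max\{-h,-2h\}.$$

**Lemma 10.** *Fix $i$ and $j$, and write $z=z_i^j$, $\xi=\xi_i^j$, $h=h_i^j$ and $x=\sigma_j\nu_i$.*

1. *If $z>0$, then $z=x+h$ and $x\ge\tau(h)-\varepsilon|h|$.*
2. *If $z\le0$, then $x\le\tau(h)+\varepsilon|h|$.*
3. *Both $z_+$ and $\xi$ are within $3|h|$ of $x_+$. If exactly one of $z$ and $x$ is positive, then $|x|\le3|h|$.*

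**Proof.** Varying the $i$th coordinate in (4) gives
$$
x\big((z+t)_+-z_+\big)\le t\xi+\tfrac12Q_{ii}t^2\qquad\text{for all }t\in\mathbb R .
$$
Small values of $t$ show that $\xi=x$ if $z>0$, that $\xi=0$ if $z<0$, and that $x\le\xi\le0$ if $z=0$. If $x>0$, choose $t=-x/Q_{ii}$ when $z>0$ and $t=x/Q_{ii}$ when $z<0$. In both cases, using (6),
$$
|z|\ge\frac{x}{2Q_{ii}}\ge(\tfrac12-\varepsilon^2)x .
$$

Suppose $z>0$, so that $z=x+h$. If $h\ge0$, then $x>-h=\tau(h)$. If $h<0$, then $x>0$, and the last display gives $(\frac12+\varepsilon^2)x\ge|h|$. This proves (1).

If $z=0$, then $x\le\xi=-h\le\tau(h)$. If $z<0$, then $h=z$, and $(\frac12-\varepsilon^2)x\le|h|$. This proves (2). Part (3) follows from (1), (2) and the values of $\xi$ above. ∎

**Lemma 11.** *The complements of $\Omega$ and $\Omega_i$ have probability $O(n^{-2})$, and $\Omega_i\cap\{|Y_i|\le\log n\}\subset\Omega$.*

**Proof.** By [17, Theorem 5.58], the singular values of $X$ are $1+O(\sqrt{n/d})$ with probability $1-2e^{-cn}$. This controls $\|E\|$.

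Burkholder's inequality [1] implies $\|\sum_j\Delta_j\|_{L^p}^2\le C_p\sum_j\|\Delta_j\|_{L^p}^2$ for martingale differences in a Hilbert space and $p\ge2$. It gives $\|V_j\|_{L^p}=O(\sqrt n)$ for $V_j=\sum_{l\le j}(Y_l)_\sigma x_l$. Since $Y_\sigma^\top EY_\sigma=2\sum_j(Y_j)_\sigma x_j^\top V_{j-1}$, two further applications give, for each fixed $p$,
$$
\|Y_\sigma^\top EY_\sigma\|_{L^p}=O(\varepsilon\sqrt n),\qquad \|R_\sigma^2-R^2\|_{L^p}=O(\sqrt n).\tag{7}
$$
These bounds also hold after setting a fixed number of labels to zero. Markov's inequality with $p=8$ gives the probability bounds.

On $\Omega_i$, restoring a label with $|Y_i|\le\log n$ changes $R_\sigma$ by at most $\log n=o(\zeta R)$. It changes the quadratic form by at most $2|g_i^\sigma|\log n\le4\varepsilon R\log n=o(\zeta\varepsilon n)$. ∎

**Lemma 12.** *On $\Omega$, the following hold for both signs $\sigma$ and every $j$ with $\sigma_j=\sigma$.*

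1. *The vectors $\nu_\sigma$, $\xi^j$ and $(z^j)_+$ are within $O(\varepsilon)$ of $Y_\sigma/R_\sigma$.*
2. *$\|R_\sigma h^j-g^\sigma\|=O(\varepsilon^2R)$.*
3. *$\Lambda_\sigma=R_\sigma(1+O(\zeta\varepsilon))$.*

**Proof.** Since $(\xi^j)^\top G\xi^j=1$, we have $\|\xi^j\|=1+O(\varepsilon)$ and $\|h^j\|\le2\varepsilon$. The inequality preceding (4), with $y=\nu_\sigma$, gives $\|\nu\|=O(1)$. Hence $\bar c_++\bar c_-=\nu^\top f^*\le\nu^\top Y=O(R)$.

Let $\mathbf v=\Lambda_+\nu_+-\Lambda_-\nu_-$. Then
$$
Y=\mathbf v+\sum_j\sigma_jc_j\big((z^j)_+-\nu_{\sigma_j}\big).\tag{8}
$$
By Lemma 10(3), $\xi^j$ and $(z^j)_+$ are within $6\varepsilon$ of $\nu_{\sigma_j}$. So $\|Y-\mathbf v\|=O(\varepsilon R)$, and hence $\|Y_\sigma-\Lambda_\sigma\nu_\sigma\|=O(\varepsilon R)$.

The same inequality preceding (4) gives $\|\nu_\sigma\|\le1+O(\varepsilon)$. It follows that $\Lambda_\sigma\ge R(1-O(\zeta))>\lambda$, so neurons of both signs occur. Consequently $\|\nu_\sigma\|=1+O(\varepsilon)$ and $\Lambda_\sigma=R_\sigma(1+O(\varepsilon))$. This proves (1). Applying $R_\sigma E$ proves (2).

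For (3), tightness and Lemma 10(1) give
$$1=\sum_{i:z_i^j>0}\sigma\nu_i(\sigma\nu_i+h_i^j).$$
By Lemma 10(3), changing the range of summation to $\{i:\sigma\nu_i>0\}$ costs $O(\|h^j\|^2)$. Thus
$$
\|\nu_\sigma\|^2=1-\nu_\sigma^\top E\xi^j+O(\varepsilon^2)=1-\frac{Y_\sigma^\top EY_\sigma}{R_\sigma^2}+O(\varepsilon^2)=1+O(\zeta\varepsilon).
$$
Lemma 10(3) also gives $\nu_{-\sigma}^\top(z^j)_+=O(\varepsilon^2)$, so $\nu_\sigma^\top(z^j)_+=1+O(\varepsilon^2)$. Pairing $Y=\lambda\nu+f^*$ with $\sigma\nu_\sigma$ now gives
$$
\nu_\sigma^\top Y_\sigma-\nu_\sigma^\top Y_{-\sigma}=\Lambda_\sigma+O(\zeta\varepsilon R).
$$
The first term on the left is
$$\tfrac12R_\sigma\big(\|\nu_\sigma\|^2+1-\|\nu_\sigma-Y_\sigma/R_\sigma\|^2\big)=R_\sigma(1+O(\zeta\varepsilon)).$$
The second involves only coordinates where $\mathbf v$ and $Y$ have opposite signs. It is therefore at most $\|Y-\mathbf v\|^2/\Lambda_\sigma=O(\varepsilon^2R)$. ∎

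**Lemma 13.** *Almost surely on $\Omega$, $\ M^*\ge N+2-2\sum_{i\in F}q_i-O(\zeta)$.*

**Proof.** Let $\Pi$ be the orthogonal projection onto $\ker\tilde J=D^{-1/2}\ker J$, so that $\mathrm{tr}\,\Pi=M^*$. Lemma 9 gives $I-\Pi\preceq2\tilde J$, and hence $\Pi_{ii}\ge1-2q_i$.

Let $y^\sigma$ be $Y_\sigma$ with its coordinates in $F$ set to zero. By (1),
$$
|Y_i|\le3(|g_i^+|+|g_i^-|)\qquad\text{for }i\in F,\tag{9}
$$
so $\|y^\sigma-Y_\sigma\|=O(\varepsilon R)$. Let $f^\sigma=\sum_{\sigma_j=\sigma}c_j(z^j)_+$, which lies in $\ker J$. By Lemma 12,
$$
\begin{aligned}
\langle y^\sigma,f^\sigma\rangle&=\bar c_\sigma R\,(1+O(\zeta)),\\
\|D^{-1/2}f^\sigma\|^2&\le\frac{\bar c_\sigma}{\Lambda_\sigma}\sum_{\sigma_j=\sigma}c_j\|(z^j)_+\|^2=\frac{\bar c_\sigma^2}{R}(1+O(\zeta)),\\
\|D^{1/2}y^\sigma\|^2&\le\Lambda_\sigma R_\sigma^2+\sum_{\sigma_j=-\sigma}c_j\|D_jY_\sigma\|^2=R^3(1+O(\zeta)).
\end{aligned}
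$$
The second line uses Cauchy–Schwarz in each coordinate: if $c$ is the mass of sign $\sigma$ active at sample $i$, then $c/D_{ii}\le c/(\lambda+c)\le\bar c_\sigma/\Lambda_\sigma$. The third uses $\|D_j\nu_\sigma\|\le3\|h^j\|$ for $\sigma_j=-\sigma$, from Lemma 10(3).

Hence the unit vector $e^\sigma$ along $D^{1/2}y^\sigma$ satisfies $\|\Pi e^\sigma\|^2\ge1-O(\zeta)$. The vectors $e^+$, $e^-$ and the coordinate vectors indexed by $F$ have disjoint supports. Summing the quadratic form of $\Pi$ over this orthonormal family proves the lemma. ∎

To prove (3), we vary one label at a time. Fix $i$, fix $X$ and $(Y_l)_{l\ne i}$ such that $\Omega_i$ holds, and let $t=Y_i$ range over $[-\log n,\log n]$. By Lemma 11, $\Omega$ holds throughout.

**The scalar model.** We now write $g^\sigma$ for $g_i^\sigma$. The following objects do not depend on $t$:
$$
s=\varepsilon+|g^+|+|g^-|,\qquad \tau_\sigma=\tau(g^\sigma),\qquad A_\sigma(x)=(x+g^\sigma)\mathbf 1[x>\tau_\sigma],
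$$
$$
\Gamma(v)=\rho v+(1-\rho)\big(A_+(v)-A_-(-v)\big).
$$
Each $A_\sigma$ is nonnegative and nondecreasing, so $\Gamma$ is strictly increasing. The open intervals across which $\Gamma$ jumps are exactly those forming $I_i$. Let $\gamma$ be the continuous nondecreasing function with $\gamma(\Gamma(v))=v$. Then $|\gamma(t)-t|\le2s$.

Let $\mathcal B$ consist of $0$ and the one-sided limits of $\Gamma$ at $\tau_+$ and $-\tau_-$. It has at most five points. Call the components of $\mathbb R\setminus\mathcal B$ *pieces*. On a piece inside $I_i$, we have $\gamma'=0$. On any other piece, $\gamma'=1/\kappa$, where
$$
\kappa=\rho+(1-\rho)\sum_\sigma\mathbf 1[\sigma\gamma(t)>\tau_\sigma]\le2
$$
is constant on the piece. We have $\kappa=1$ unless $\gamma(t)$ lies between $\tau_+$ and $-\tau_-$. That interval has length at most $2s$ and lies in $[-2s,2s]$. In particular, $\kappa=1$ for $|t|>5s$.

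Fix $K\ge1$, and call $t$ *admissible* if $|t|\le\log n$ and $\mathrm{dist}(t,\mathcal B)\ge s/K$. A piece containing an admissible point has length at least $2s/K$. By the preceding paragraph, $\gamma$ is $K$-Lipschitz on such a piece, however small $\rho$ is.

**Comparison with the minimizer.** The following quantities do depend on $t$. Let $\sigma_0$ be the sign of $\nu_i$, taken to be $+$ at zero, and set
$$
\Lambda=\Lambda_{\sigma_0},\qquad v=\Lambda\nu_i,\qquad \bar D=D_{ii}/\Lambda\le3,\qquad \pi_j=c_j/\bar c_{\sigma_j},
$$
$$
b=\frac1{(\vartheta\varepsilon)^2}\sum_j\pi_j\big(R_{\sigma_j}h_i^j-g^{\sigma_j}\big)^2 .
$$
We write $s_i$ and $b_i$ when the index matters. By Lemma 12(2),
$$
\sum_ib_i=O(n\varepsilon^2/\vartheta^2)=o(n\varepsilon)\qquad\text{on }\Omega.\tag{10}
$$

**Lemma 14.** *For almost every admissible $t$, with constants depending on $K$ and $\rho_0$:*

1. *$|v-\gamma(t)|\le Cs\big(\vartheta+\min\{b,\sqrt b\}\big)$;*
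2. *$\Lambda J_{ii}\le C(1+b)$;*
3. *if $t\notin I_i$, then $|\bar D-\kappa|\le C\big(\min\{b,1\}+\zeta\,\mathbf 1[|t|\le5s]\big)$.*

Here, by Fubini's theorem, we have discarded a null set of $(Y_l)_{l\neq i}$ so that Lemma 9 applies for almost every $t$.

**Proof.** Write $\iota_j=\mathbf 1[z_i^j>0]$ and $\tilde h_j=\Lambda h_i^j$. Lemma 12(3) gives $\Lambda/R_\sigma=1+O(\zeta)$ and $\bar c_\sigma/\Lambda=1-\rho+O(\zeta)$ for both signs. In particular,
$$\sum_j\pi_j\tilde h_j^2\le Cs^2(1+b).$$
By Lemma 10(1), the $i$th coordinate of (8) has the two forms
$$
t=v+\sum_j\frac{\sigma_jc_j}{\Lambda}\Big[\iota_j(\sigma_jv+\tilde h_j)-(\sigma_jv)_+\Big]
=\bar Dv+\sum_j\frac{\sigma_jc_j}{\Lambda}\iota_j\tilde h_j.\tag{11}
$$
Each bracket has absolute value at most $3|\tilde h_j|$, so
$$
|t-v|\le Cs\sqrt{1+b}.\tag{12}
$$

*Part (2).* If $\bar D\le1/2$, then the second form in (11), Cauchy–Schwarz and (12) give
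$$|t|\le|t|/2+Cs\sqrt{\bar D(1+b)}.$$
Since $|t|\ge s/K$, we obtain $1/\bar D\le C(1+b)$. This also holds if $\bar D>1/2$. Now use $\Lambda J_{ii}=q_i/\bar D\le2/\bar D$.

*Parts (1) and (3).* Let $b_0\in(0,1)$ be a small constant. If $b\ge b_0$, then (1) follows from (12), and (3) holds because $\bar D$ and $\kappa$ are bounded. So assume $b<b_0$.

Call $j$ *regular* if $|R_{\sigma_j}h_i^j-g^{\sigma_j}|\le\vartheta\varepsilon$. The irregular indices satisfy $\sum\pi_j\le b$ and $\sum\pi_j|\tilde h_j|\le Csb$. For a regular index, $|\tilde h_j-g^{\sigma_j}|\le C\vartheta s$.

For irregular $j$, replace $\iota_j$ by $\mathbf 1[\sigma_jv>\tau_{\sigma_j}]$. Let $p_\sigma\in[0,1]$ be the $\pi$-weighted average of the resulting indicators over the neurons of sign $\sigma$. The function $\tau$ is positively homogeneous and $2$-Lipschitz. Hence Lemma 10 gives, with $\eta=C\vartheta s$,
$$
p_\sigma=1\ \text{ if }\sigma v>\tau_\sigma+\eta,\qquad p_\sigma=0\ \text{ if }\sigma v<\tau_\sigma-\eta.\tag{13}
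$$
Make the same replacement in the first form of (11), and replace each $\tilde h_j$ by $g^{\sigma_j}$. This costs $O(s(\vartheta+b))$, and all brackets are then $O(s)$. We obtain
$$
t=\rho v+(1-\rho)\sum_\sigma\sigma p_\sigma(\sigma v+g^\sigma)+O\big(s(\vartheta+b)\big).
$$
From (13) and $\tau_\sigma+g^\sigma\ge0$,
$$
A_\sigma(\sigma v-2\eta)-\eta\le p_\sigma(\sigma v+g^\sigma)\le A_\sigma(\sigma v+2\eta).
$$
Therefore $\Gamma(v-2\eta)-\eta'\le t\le\Gamma(v+2\eta)+\eta'$, where $\eta'=Cs(\vartheta+b)$. Applying $\gamma$ gives
$$
\gamma(t-\eta')-2\eta\le v\le\gamma(t+\eta')+2\eta .
$$
For small $b_0$ we have $\eta'<s/K$, so $t\pm\eta'$ lie in the same piece as $t$. Hence $|v-\gamma(t)|\le K\eta'+2\eta$, which proves (1).

If $t\notin I_i$, then $\gamma(t)$ is at distance at least $s/(2K)$ from $\tau_+$ and $-\tau_-$, because $\gamma'\ge1/2$ on the piece. For small $b_0$, part (1) and (13) give $p_\sigma=\mathbf 1[\sigma v>\tau_\sigma]=\mathbf 1[\sigma\gamma(t)>\tau_\sigma]$. Thus
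$$
\bar D=1+\sum_\sigma\frac{\bar c_\sigma}{\Lambda}\big(p_\sigma-\mathbf 1[\sigma=\sigma_0]\big)+O(b),\qquad
\kappa=1+(1-\rho)\sum_\sigma\big(p_\sigma-\mathbf 1[\sigma=\sigma_0]\big).
$$
These differ by $O(b+\zeta)$. If $|t|>5s$, then $|v|>2s$ and all summands vanish, so the difference is $O(b)$. ∎

**Lemma 15.** *Both estimates in (3) hold.*

**Proof.** Keep the preceding setting, and let $\phi$ be the standard Gaussian density. Define the cutoff $\chi=\chi_0\chi_1$, where
$$
\chi_0(t)=\min\{1,(K\,\mathrm{dist}(t,\mathcal B)/s-1)_+\},\qquad \chi_1(t)=\min\{1,(\log n-|t|)_+\}.
$$
It is supported on admissible points, and $|\chi_0'|\le K/s$ and $\int|\chi_0'|\le10$. Put
$$
\bar b=\int_{-\log n}^{\log n}b\,\phi\,dt,\qquad r_i=\vartheta s+s^2+\bar b .
$$
Since $\mathbb E(g_i^\sigma)^2\le n/(2d)$, we have $\mathbb Es_i^2=O(\varepsilon^2)$. Together with (10), this gives
$$
\sum_i\mathbb E[\mathbf 1_{\Omega_i}r_i]=o(n\varepsilon).\tag{14}
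$$

*Step 1: integration by parts.* The function $w(t)=R_+(\nu_i)_+-R_-(\nu_i)_-$ is Lipschitz on $[-\log n,\log n]$. Almost everywhere,
$$
w'=R_{\sigma_0}J_{ii}+T_i,\qquad T_i=(\nu_iY_i)_+/R_{\sigma_0}\ge0 .
$$
Lemma 12(3) gives $w=v(1+O(\zeta\varepsilon))$. With Lemma 14(1), at admissible points,
$$
|w-\gamma|\le Cs\big(\vartheta(1+|t|)+\min\{b,\sqrt b\}\big).
$$
Also $|(\chi\phi)'|\le|\chi_0'|\phi+(1+|t|)\phi$. We bound the minimum by $b$ against the first of these terms, and by $\sqrt b$ against the second. For each piece $\mathcal I$, Cauchy–Schwarz then gives
$$
\Big|\int_{\mathcal I}\chi\phi\,(w'-\gamma')\Big|=\Big|\int_{\mathcal I}(\chi\phi)'(w-\gamma)\Big|\le C\big(\vartheta s+\bar b+s\sqrt{\bar b}\big)\le Cr_i.\tag{15}
$$

*Step 2: pieces inside $I_i$.* Here $\gamma'=0$ and $q_i\le3\Lambda J_{ii}\le4w'$. By (15),
$$
\int_{I_i}\chi\phi\,q_i\le Cr_i.\tag{16}
$$

*Step 3: the other pieces.* Here $\kappa\gamma'=1$. Applying Lemma 14(2), Lemma 14(3) and Lemma 12(3) to $q_i=\bar D\Lambda J_{ii}$ gives
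$$
1-q_i=\kappa(\gamma'-w')+\kappa T_i+O\big(b+\zeta\varepsilon+\zeta\,\mathbf 1[|t|\le5s]\big).
$$
Since $\kappa$ is constant on each piece, (15) yields
$$
\int_{\mathbb R\setminus I_i}\chi\phi\,(1-q_i)\le\int\chi\phi\,\big(1+\mathbf 1[|t|\le5s]\big)T_i+Cr_i.\tag{17}
$$

*Step 4: summation over samples.* On $\Omega$, we have $\sum_is_i^2=O(n\varepsilon^2)$. Lemma 12(1) and Cauchy–Schwarz give
$$
\sum_iT_i=\sum_\sigma\frac{\nu_\sigma^\top Y_\sigma}{R_\sigma}\le2+O(\varepsilon),\qquad \sum_{i:|Y_i|\le5s_i}T_i=O(\varepsilon).
$$
Let $W_i=\mathbf 1_{\Omega_i}\chi(Y_i)$, using the cutoff of sample $i$. Then $0\le W_i\le\mathbf 1_\Omega$. Taking expectations in (16) and (17) and using (14), we get
$$
\mathbb E\sum_{i\in F}W_iq_i=o(n\varepsilon),\qquad \mathbb E\sum_{i\notin F}W_i(1-q_i)\le2+o(n\varepsilon).
$$
Finally,
$$
\mathbb E[\mathbf 1_\Omega-W_i]\le\mathbb P(\Omega_i^c)+\mathbb P(|Y_i|>\log n-1)+20\,\mathbb Es_i/K=O(n^{-2}+\varepsilon/K),
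$$
with a constant independent of $K$. Since $0\le q_i\le2$ on $\Omega$, replacing $W_i$ by $\mathbf 1_\Omega$ changes either sum by $O(1/n+n\varepsilon/K)$. Divide these errors by $1+n\varepsilon$, let $n\to\infty$, and then let $K\to\infty$. ∎

It remains to count the frustrated samples.

**Lemma 16.** *For each fixed $p\ge1$, $\ \mathbb E[N(N-1)\cdots(N-p+1)]=(1+o(1))\mu^p$.*

**Proof.** By exchangeability, it suffices to show that the event $\mathcal A=\{Y_i\in I_i\text{ for all }i\le p\}$ has probability $(1+o(1))(\mu/n)^p$.

Let $V^\sigma=\sum_{j>p}(Y_j)_\sigma x_j$. For $i\le p$, let $\bar g_i^\sigma=x_i^\top V^\sigma$, and define $\bar I_i$ by (1) with $\bar g$ in place of $g$. Put
$$
g_*=\max_{i\le p,\ \sigma}|\bar g_i^\sigma|,\qquad e_*=\max_{i,j\le p}|E_{ij}| .
$$
None of these depends on $Y_1,\dots,Y_p$. In every fixed $L^k$ norm, $g_*=O(\varepsilon)$ and $e_*=O(d^{-1/2})$. In particular, $e_*\le1/(12p)$ outside an event of probability $O(d^{-p})=o(\varepsilon^p)$. Assume this inequality, and condition on everything except $Y_1,\dots,Y_p$.

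Let $\bar{\mathcal A}=\{Y_i\in\bar I_i\text{ for all }i\le p\}$. We have $|g_i^\sigma-\bar g_i^\sigma|\le pe_*\max_{j\le p}|Y_j|$. By (9), both $\mathcal A$ and $\bar{\mathcal A}$ lie in the cube $\max_{j\le p}|Y_j|\le12g_*$. On that cube, the endpoints of $I_i$ and $\bar I_i$ differ by $O(e_*g_*)$, because they are Lipschitz functions of $g$. So the two events differ by a set of volume $O(e_*g_*^p)$. The conditional probability of $\mathcal A$ is therefore
$$
(2\pi)^{-p/2}\prod_{i\le p}|\bar I_i|+O\big(e_*g_*^p+g_*^{p+2}\big).
$$
The error has expectation $o(\varepsilon^p)$.

Given $V^+$ and $V^-$, the lengths $|\bar I_i|$ are independent. The positive part of a coordinate of $x_i$ has mean $(1+o(1))(2\pi d)^{-1/2}$. Each length thus has conditional mean
$$
(1+o(1))(1-\rho)\frac{\|V^+\|+\|V^-\|}{\sqrt{2\pi d}} .
$$
By (7), $\|V^\sigma\|/R\to1$ in $L^p$. Hence
$$
\mathbb P(\mathcal A)=(1+o(1))\Big(\frac{(1-\rho)R}{\pi\sqrt d}\Big)^p=(1+o(1))\Big(\frac\mu n\Big)^p.\qquad∎
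$$

### B.2 Proofs for Subsection 2.2.1

**Proof of Proposition 4.** Let $U=(u_1,\dots,u_m)$, and let $\mathcal W$ be the set of $\omega\in\mathbb R^m$ with entries of both signs. Every interpolator has $\omega\in\mathcal W$. Conversely, for $\omega\in\mathcal W$, the first layer
$$
U(\omega)=\alpha X^\top Q\sum_\sigma\frac{Y_\sigma\omega_\sigma^\top}{\|\omega_\sigma\|^2}
$$
gives an interpolator, and it depends continuously on $\omega$. So $\varphi^*(m)$ is the set of interpolators.

Given an interpolator $(U,\omega)$, move $U$ linearly to $X^\top Q(XU)_+$. This leaves $(XU)_+$ unchanged. Then move linearly to $U(\omega)$. On this second segment $XU\ge0$, so the output is affine and hence constant. The components of $\varphi^*(m)$ therefore correspond to those of $\mathcal W$.

The set $\mathcal W$ is the union of the open convex sets $\mathcal W_{jl}=\{\omega_j>0>\omega_l\}$. For $m=2$ these are two disjoint sets. For $m\ge3$, $\mathcal W_{jl}$ meets $\mathcal W_{jk}$ and $\mathcal W_{kl}$ for every third index $k$, and these moves link all ordered pairs. ∎

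**Proof of Proposition 5.** (1) Minimizers exist by coercivity. Take one, with output $f$, and put $\nu'=(Y-f)/\lambda$. Stationarity in each positive mass gives $\psi_j^\top\nu'=1$.

Suppose that some neuron is zero. Giving it a small mass in any direction cannot lower $L$, so $\nu'\in\mathcal C$. Then $f$ lies in the normal cone at $\nu'$, which implies $\nu'=\nu$. The network is then a representation of length less than $M^*$, a contradiction.

Suppose next that $\sum_jt_j\psi_j=0$ with $t\ne0$. Pairing with $\nu'$ gives $\sum_jt_j=0$. Moving the masses along $t$ keeps $L$ constant until a neuron vanishes, which is again a contradiction. Hence every minimizer has $m$ linearly independent features, and its $m!$ permutations are distinct.

Finally, consider two minimizers with the same signs $\sigma_j$ and the same sign vectors of $Xu_j$. Represent each neuron by the vector $p_j$ equal to its mass times its unit direction, and let $D_j$ be its activation matrix. On the segment between the two minimizers, the loss is
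$$
\tfrac12\Big\|\sum_j\sigma_jD_jXp_j-Y\Big\|^2+\lambda\sum_j\|p_j\| .
$$
This is convex, and the midpoint cannot have a smaller value. So the two minimizers have the same output and the same directions. By linear independence they have the same masses. There are finitely many sign patterns, so $\Theta^*(m)$ is finite.

(2) There are finitely many tight directions. Indeed, if two distinct ones had the same $\sigma$ and the same sign vector of $Xu$, their normalized midpoint would violate $\nu\in\mathcal C$. The vectors of nonnegative masses on tight directions that represent $f^*$ therefore form a polytope $\mathcal P$. It is bounded because the total mass equals $\nu^\top f^*$. By (2), $\Theta^*(m)$ consists of the representations of length at most $m$, padded with zero neurons.

By moving masses along linear dependencies, we can join any minimizer to one with independent features. The result is a vertex of $\mathcal P$, with one neuron for each direction in its support. By Lemma 8, the tight features have rank $M^*$. So a vertex uses at most $M^*$ directions, and an edge uses at most $M^*+1\le m$. Every edge thus lifts to a path in $\Theta^*(m)$.

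A vertex leaves a zero neuron, and the mass of any other neuron can be transferred to it continuously. Such transfers connect all placements of the vertex among the $m$ neurons. Since the graph of a polytope is connected, so is $\Theta^*(m)$. ∎

**Proof of Theorem 6.** The labels have both signs with probability $1-2^{1-n}$, so Proposition 4 gives the statement about $\varphi^*(m)$. By Proposition 5, almost surely $\Theta^*(m)$ is connected if $m>M^*$, and otherwise consists of at least $m!$ isolated points. Now apply Theorem 1. ∎

### B.3 Proofs for Subsection 2.2.2

**Proof of Proposition 7.** Both sets are semialgebraic. For $\varphi^*(m)$, use as coordinates $\omega\in\mathcal W$, the matrix $Z=XU$, and the $m(d-n)$ components of $U$ in $\ker X$. For fixed $\omega$, row $i$ of $Z$ must satisfy
$$\sum_j\omega_j(Z_{ij})_+=\alpha Y_i .$$
If $Y_i\ne0$, this defines a nonempty piecewise linear set of dimension $m-1$. The total dimension is $m+n(m-1)+m(d-n)=m(d+1)-n$.

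For $\Theta^*(m)$, fix which neurons are nonzero and which tight direction each uses. There are finitely many choices. If a choice with $k$ nonzero neurons represents $f^*$, its features have rank at least $M^*$ by Carathéodory's theorem. Its masses therefore range over a set of dimension at most $k-M^*\le m-M^*$. Splitting one neuron of a shortest representation into $m-M^*+1$ copies attains this bound. ∎
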